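# Exact convergence rates of the $H$-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n(W)$ be the probability that a graph on $n$ nodes sampled from a graphon $W$ has a cycle cover. For step-graphons, Gao, Hu and Chen bounded the distance from $P_n(W)$ to its limit by $ce^{-\lambda n}$ or by $c/\sqrt n$. We determine the exact exponential rates of $P_n(W)$ and $1-P_n(W)$ for every graphon, the former along even $n$ when $W$ has no odd cycle. For step-graphons with connected skeleton graph, we also find the polynomial factor and the constant in the exponential regimes, and the coefficient of $n^{-1/2}$ in the root-$n$ regimes. This coefficient is always positive for even $n$.

## 1 Introduction and Main Result

This paper determines how quickly the probability of having a cycle cover converges for graphs sampled from a graphon. A *cycle cover* is a family of node-disjoint cycles, each of length at least three, that contains all nodes. Let $P_n=P_n(W)$ be the probability that an $n$-node sample from $W$ has one. The graphon has the *$H$-property* if $P_n\to1$. The notion comes from structural system theory, and the limit of $P_n$ for step-graphons was found in [2, 3, 4].

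The closest earlier work is that of Gao, Hu and Chen [1]. They divide step-graphons with connected skeleton graph into four classes, and prove an exponential upper bound on $|P_n-\lim P_n|$ for two of them and a root-$n$ upper bound for the other two. Belabbas [5] proves bounds of these two kinds for related properties of directed step-graphons. For constant graphons, Alon and Krivelevich [6], sharpening work of McDiarmid and Yolov [7], show that non-Hamiltonicity is asymptotically as likely as the presence of a node of degree less than two. For general graphons, small degrees and obstacles to fractional perfect matchings appear in the characterization of almost sure Hamiltonicity by Garbe, Hladký and Piga [8].

We strengthen the main theorem of [1] in three ways:

1. We remove the step-graphon hypothesis from the exponential bounds, find the exact exponents, and characterize the graphons for which $P_n$ tends to $0$ or $1$ exponentially fast.
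2. For the step-graphons of [1], we replace both exponential bounds by asymptotic equivalents.
3. For the same step-graphons, we compute the coefficient of $n^{-1/2}$ in both root-$n$ regimes and show that it is positive for even $n$.

*Notation.* We write $|\cdot|$ for cardinality, Lebesgue measure or Euclidean norm. Let $[q]=\{1,\dots,q\}$, let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and put $y(J)=\sum_{i\in J}y_i$. For node sets $U,U'$, which may overlap, $e(U,U')$ counts the adjacent ordered pairs in $U\times U'$. "With high probability" means with probability tending to one.

### 1.1 Graphons and key objects

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G_n$, give the $n$ nodes independent uniform coordinates $r_v\in[0,1]$, and join distinct nodes $u,v$ independently with probability $W(r_u,r_v)$. Put $d(s)=\int W(s,t)\,dt$.

**Definition 1 (Barrier).** A *barrier* is a pair $(L,R)$ of disjoint measurable subsets of $[0,1]$ such that $|L|>0$ and $W=0$ a.e. on $L\times R^c$.

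**Definition 2 (Exponents).** With $\psi(l,r)=1-\max(\sqrt r-\sqrt l,0)^2$ and $\sup\emptyset=0$, let
$$\alpha=1-\operatorname{ess\,inf}d,\qquad \beta=\sup_{(L,R)\text{ barrier}}\psi(|L|,|R|),$$
$$\rho=\inf\Big\{\int w \;:\; w\ge0,\ \ w(s)w(t)\ge1\text{ a.e. on }\{W>0\}\Big\}.\tag{1}$$

The remaining objects concern a *step-graphon*. Here $[0,1]$ is divided into $q$ intervals, whose positive lengths form the *concentration vector* $x$, and $W$ equals $p_{ij}$ on the product of the $i$th and $j$th intervals. A node has *type* $i$ if its coordinate lies in the $i$th interval. Let $V_i$ be the set of these nodes and let $Y=(|V_1|,\dots,|V_q|)$.

The *skeleton graph* $S$ has node set $[q]$ and an edge $ij$, possibly a loop, whenever $p_{ij}>0$. For step-graphons we always assume that $S$ is connected and has an edge. The *edge cone* $\mathsf X$ is generated by the vectors $e_i+e_j$ with $ij\in E(S)$.

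Let $\mathcal I$ be the family of nonempty subsets of $[q]$ that span no edge or loop. For $I\in\mathcal I$, with neighborhood $N(I)$ in $S$, put
$$h_I(y)=y(N(I))-y(I),\qquad \beta_I=\psi\big(x(I),x(N(I))\big).$$
Writing $d_i=\sum_jp_{ij}x_j$, we have
$$\alpha=1-\min_id_i,\qquad\beta=\max_{I\in\mathcal I}\beta_I,\qquad\rho=\min\Big\{\sum_i x_iw_i: w>0,\ w_iw_j\ge1\text{ for }ij\in E(S)\Big\}.\tag{2}$$
For the second formula, take $I$ to be the set of intervals that meet $L$ in positive measure. For the third, average $w$ over each interval. The minimizer $w$ in (2) is unique, since the problem is strictly convex in $\log w$.

**Definition 3 (Difference map).** Disjoint nonempty sets $L_1,R_1,\dots,L_b,R_b\subseteq[q]$ define the *difference map* $(Dy)_k=y(R_k)-y(L_k)$. For $z\in\mathbb Z^b$, its *parity factor* is
$$\chi_n^D(z)=\begin{cases}1+(-1)^{n+z_1+\dots+z_b}&\text{if these sets cover }[q],\\1&\text{otherwise.}\end{cases}$$
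Each $h_I$ is a difference map with $b=1$, and we denote its parity factor by $\chi^I_n$.

**Definition 4 (Tight graph).** Let $w$ be the minimizer in (2). The *tight graph* $T$ consists of the edges $ij$ of $S$ with $w_iw_j=1$.

For a positive probability vector $\nu$, let $Z_\nu$ be a centered Gaussian vector with covariance $\operatorname{diag}(\nu)-\nu\nu^\top$.

Finally, we need constants that count the ways in which a node can lie on no cycle. Let $S_i$ be the subgraph of $S$ induced by $\{j:p_{ij}<1\}$. For $j\in[q]$, let $\Gamma_i(j)$ be the set of components of $S_i$ that contain an $S$-neighbor of $j$. For $k\ge0$, put
$$a_k=\sum_{i:\,d_i=1-\alpha}x_i\sum_{(j_1,\dots,j_k)}\ \prod_{s}x_{j_s}p_{ij_s}\prod_{s<t}(1-p_{j_sj_t}).\tag{3}$$
The inner sum is over the tuples for which $\Gamma_i(j_1),\dots,\Gamma_i(j_k)$ are pairwise disjoint. When $k=1$, terms with $\Gamma_i(j_1)=\emptyset$ are counted with weight $1/2$.

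### 1.2 Main result

We use the conditions of [1], with the first extended to all graphons:

- **A:** some odd cycle has positive homomorphism density in $W$. For a step-graphon, this means that $S$ has an odd cycle or a loop.
- **B:** $x$ is in the relative interior of $\mathsf X$.
- **B′:** $x\in\mathsf X$.

If A fails, then $P_n=0$ for odd $n$.

**Theorem 1 (Arbitrary graphons).** *Let $W$ be any graphon.*

1. *We have $P_n\le\rho^n$ for all $n$. Moreover, $P_n^{1/n}\to\rho$ along even $n$, and along all $n$ if A holds. One has $\rho<1$ if and only if some barrier has $|L|>|R|$.*
2. *We have $(1-P_n)^{1/n}\to\max(\alpha,\beta)$. This limit is less than $1$ if and only if $\operatorname{ess\,inf}d>0$ and every barrier has $|L|<|R|$.*

**Theorem 2 (Step-graphons).** *Let $W$ be a step-graphon with connected skeleton graph, other than the constants $0$ and $1$.*

1. *Suppose that A and B hold. If $\alpha<\beta$, then*
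$$1-P_n\sim\frac{\beta^n}{\sqrt n}\sum_{I:\,\beta_I=\beta}\bigg(\frac{\beta}{4\pi\sqrt{x(I)x(N(I))}}\bigg)^{1/2}\sum_{k\ge1}\chi_n^I(k)\bigg(\frac{x(I)}{x(N(I))}\bigg)^{k/2}.\tag{4}$$
*If $\alpha\ge\beta$, then $m=\max\{k:a_k>0\}$ satisfies $1\le m\le q$, and*
$$1-P_n\sim\frac{a_m}{m!}\,n^{m+1}\alpha^{n-m-1}.\tag{5}$$

2. *Suppose that B′ fails. Let $(L_k,R_k)$, $k\le b$, be the bipartitions of the bipartite components of $T$, and let $D$ be their difference map. Put $\nu_i=x_iw_i/\rho$, $\omega_k=\sqrt{x(L_k)/x(R_k)}$, and*
$$g=\mathbf P\big(h_I(Z_\nu)\ge0\text{ for all }I\in\mathcal I\text{ with }h_I(\nu)=0\ \big|\ DZ_\nu=0\big).$$
*Then $\rho<1$, $b\ge1$ and $g>0$. Along even $n$, and along all $n$ if A holds,*
$$P_n\sim\frac{g\,\rho^n}{\prod_{k=1}^b\sqrt{4\pi n\,\nu(L_k)}}\sum_{z\in D\mathsf X\cap\mathbb Z^b}\chi^D_n(z)\prod_{k=1}^b\omega_k^{-z_k}.\tag{6}$$

3. *Suppose that B′ holds and A fails. Define $g$ as above, with $\nu=x$ and $T=S$. Then $g>0$ and, along even $n$,*
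$$P_n\sim g\sqrt{2/(\pi n)}.$$

4. *Suppose that A and B′ hold and B fails. Let $\mathcal I^*$ consist of those $I$ for which $h_I$ defines a facet of $\mathsf X$ containing $x$, and let $\mathsf K=\{y:h_I(y)\ge0\text{ for all }I\in\mathcal I^*\}$. Put $p^*=\mathbf P(Z_x\in\mathsf K)$ and $g_I=\mathbf P(Z_x\in\mathsf K\mid h_I(Z_x)=0)$. Then*
$$P_n=p^*+\frac1{4\sqrt{\pi n}}\sum_{I\in\mathcal I^*}\frac{\chi_n^I(0)\,g_I}{\sqrt{x(I)}}+O(1/n).\tag{7}$$
*The sum is positive, except when $n$ is odd and $I\cup N(I)=[q]$ for every $I\in\mathcal I^*$, in which case it is zero.*

**Remark 1.** The four cases of Theorem 2 are those of [1, Theorem 1]. That theorem gives the bound $ce^{-\lambda n}$ in the first two cases and $c/\sqrt n$ in the last two.

Formula (5) shows that the edge cone does not always govern the rate. Scaling $W$ down leaves $\beta$ unchanged and moves $\alpha$ toward $1$, so nodes of small degree eventually dominate. If all $p_{ij}<1$, then $m=1$ and $a_1=(1-\alpha)\,x(\{i:d_i=1-\alpha\})$.

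Subsection 2.1 collects the tools. Theorem 1 is proved in Subsection 2.2, and Theorem 2 in Subsections 2.3–2.5. Section 3 compares the formulas with the simulations reported in [1].

## 2 Proof of the Main Theorems

### 2.1 Preliminaries

#### 2.1.1 On obstructions to a cycle cover

Tutte's factor theorem [9] has the following special case. If a graph $G$ has no cycle cover, then there are disjoint node sets $L,R$ with
$$e(L,R^c)<2|L|-2|R|+o(L,R).\tag{8}$$
Here $o(L,R)$ counts the components of $G-(L\cup R)$ joined to $L$ by an odd number of edges.

**Lemma 1.** *Fix $\epsilon>0$ and let $n$ be large. Suppose that $G$ has at most $n$ nodes, minimum degree at least $\epsilon n$, and no cycle cover. Then there are disjoint node sets $L,R$ with $|L|>|R|\ge\epsilon n/2$ and $e(L,R^c)\le2n$.*

*Proof.* Take $L,R$ as in (8). The bound $o(L,R)\le e(L,R^c)$ gives $|L|>|R|$. The bound $o(L,R)\le n-|L|$ gives $e(L,R^c)\le2n$.

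Suppose that $|R|<\epsilon n/2$. Then $G-R$ has minimum degree at least $\epsilon n/2$, so $1\le|L|\le4/\epsilon$. Every component of $G-(L\cup R)$ therefore has at least $\epsilon n/3$ nodes, and $o(L,R)\le3/\epsilon$. Now (8) gives $\epsilon n/2<11/\epsilon$, which is false for large $n$. ∎

**Lemma 2.** *Fix $\xi>0$ and condition on the coordinates. With probability at least $1-4^ne^{-\xi n^2/16}$, all node sets $U,U'$ with $\mathbf E\,e(U,U')\ge\xi n^2$ satisfy $e(U,U')\ge\xi n^2/2$.*

*Proof.* The variable $e(U,U')/2$ is a sum of independent $[0,1]$-valued variables. Apply Chernoff's inequality and a union bound. ∎

**Lemma 3.** *Let $f_k,g_k\ge0$ converge weakly in $L^1$ to $f,g$. If $\iint f_k(s)W(s,t)g_k(t)\,ds\,dt\to0$, then $W=0$ a.e. on $\{f>0\}\times\{g>0\}$.*

*Proof.* The functions $\int W(\cdot,t)g_k(t)\,dt$ are uniformly bounded and converge pointwise to $\int W(\cdot,t)g(t)\,dt$. The $f_k$ are uniformly integrable by the Dunford–Pettis theorem. Egorov's theorem then gives $\iint fWg=\lim\iint f_kWg_k=0$. ∎

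Let $\operatorname{Ent}(\nu)$ denote relative entropy with respect to Lebesgue measure, or with respect to $x$ when $\nu$ is a probability vector on $[q]$. We use the standard *types bound*: the empirical distribution of $n$ independent samples on $k$ letters lies in a set $F$ with probability at most $(n+1)^k\exp(-n\inf_F\operatorname{Ent})$, the entropy being relative to the sampling law.

For every barrier and every probability measure $\nu$,
$$\nu(L)\ge\nu(R)\quad\Longrightarrow\quad\operatorname{Ent}(\nu)\ge-\log\psi(|L|,|R|).\tag{9}$$
This is trivial if $|L|\ge|R|$. Otherwise put $t=\sqrt{|L|/|R|}$, and let $\nu'$ be the probability measure with density $t^{\mathbf 1_R-\mathbf 1_L}/\psi(|L|,|R|)$. Then $\nu'(L)=\nu'(R)$ and
$$\operatorname{Ent}(\nu)=\operatorname{Ent}(\nu\mid\nu')+(\nu(R)-\nu(L))\log t-\log\psi(|L|,|R|).$$
This proves (9), and shows that equality holds exactly at $\nu=\nu'$.

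#### 2.1.2 On the edge cone

A vector lies in $\mathsf X$ exactly when it is the vector of row sums of a nonnegative symmetric matrix $(\mu_{ij})$ supported on $E(S)$. The next lemma is standard; see [10].

**Lemma 4.** *A vector $y\ge0$ lies in $\mathsf X$ if and only if $h_I(y)\ge0$ for all $I\in\mathcal I$. Also, for a graph on $[q]$ in which every node meets an edge, the edge vectors $e_i+e_j$ span the kernel of the difference map of its bipartite components. In particular, $\dim\mathsf X=q$ under A.*

*Proof.* By the weighted Hall theorem and symmetrization, $y\in\mathsf X$ if and only if $y(J)\le y(N(J))$ for every $J\subseteq[q]$. The set $I=J\setminus N(J)$ spans no edge, and $N(I)\subseteq N(J)\setminus J$. Hence $y(N(J))-y(J)\ge y(N(I))-y(I)$, which proves the first claim. For the second, a vector is orthogonal to all edge vectors exactly when it takes opposite values at the two ends of every edge. ∎

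The next lemma replaces the Blow-up Lemma argument of [1]. Hall's theorem is also used to produce directed cycle covers in [5]. Here a random orientation rules out cycles of length two.

**Lemma 5.** *If $G_n$ has a cycle cover, then $Y\in\mathsf X$. Conversely, for every $\eta>0$ there is $c>0$ such that, uniformly over $y$ with $\min_iy_i\ge\eta n$, the following holds with probability $1-O(e^{-cn})$ given $Y=y$: every node lies on a cycle, and $G_n$ has a cycle cover if $y\in\mathsf X$.*

*Proof.* Summing $(e_i+e_j)/2$ over the edges of a cycle cover, where $i,j$ are the types of the endpoints, gives $Y$.

For the converse, orient each edge by an independent fair coin, and put $\gamma=\frac14\min_{ij\in E(S)}p_{ij}$. By Chernoff and union bounds, with probability $1-O(e^{-cn})$ the following hold for every ordered pair $(i,j)$ with $p_{ij}>0$:

- (a) Every node of $V_i$ has at least $\gamma y_j$ out-neighbors and at least $\gamma y_j$ in-neighbors in $V_j$.
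- (b) There is an arc from any set of at least $\gamma y_i$ nodes of $V_i$ to any set of at least $\gamma y_j$ nodes of $V_j$.

By (a), the minimum degree is at least $\gamma\eta n$. For large $n$, every node therefore has two neighbors with another common neighbor, and so lies on a cycle.

Let $U,U'$ be node sets with no arc from $U$ to $U'$. Put $u_i=|U\cap V_i|/y_i$ and $u_j'=|U'\cap V_j|/y_j$. Suppose that $u_i+u'_j>1$ for an edge $ij$. Both numbers are then positive, so both are at most $1-\gamma$ by (a). Thus both exceed $\gamma$, contradicting (b). If $y\in\mathsf X$, it follows that
$$|U|+|U'|=\sum_{i,j}\mu_{ij}(u_i+u_j')\le n.$$
This is Hall's condition for a permutation $\sigma$ of the nodes such that every $v\to\sigma(v)$ is an arc. The cycles of $\sigma$ have length at least three. ∎

#### 2.1.3 On local estimates for the multinomial distribution

Let $\nu$ be a positive probability vector, and let $\mathbf P_\nu$ be the law under which types are drawn from $\nu$. Put $\mathsf H=\{\zeta\in\mathbb R^q:\sum_i\zeta_i=0\}$, with volume normalized so that $\mathbb Z^q\cap\mathsf H$ has covolume one. Let $\varphi(\zeta)\propto\exp(-\sum_i\zeta_i^2/2\nu_i)$ be the density of $Z_\nu$ on $\mathsf H$.

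For an integer vector $y$ with sum $n$, put $\zeta=(y-n\nu)/\sqrt n$. Stirling's formula gives, uniformly for $|\zeta|\le\log n$,
$$\mathbf P_\nu(Y=y)=\frac{\varphi(\zeta)}{n^{(q-1)/2}}\Big(1+\frac{Q(\zeta)}{\sqrt n}+O\Big(\frac{1+|\zeta|^6}n\Big)\Big),\qquad Q(\zeta)=\sum_i\Big(\frac{\zeta_i^3}{6\nu_i^2}-\frac{\zeta_i}{2\nu_i}\Big);\tag{10}$$
see [11]. By Hoeffding's inequality, the range $|\zeta|>\log n$ has probability smaller than every power of $1/n$.

**Lemma 6.**

1. *If $D'$ is an integer matrix of rank $r$ with $D'\nu=0$, then $\sup_z\mathbf P_\nu(D'Y=z)=O(n^{-r/2})$.*
2. *Let $D$ be a difference map with $D\nu=0$. Let $\mathcal F$ be a finite set of linear forms, each vanishing at $\nu$ but not on all of $\ker D$. For fixed $z\in\mathbb Z^b$,*
$$\mathbf P_\nu\big(DY=z,\ h(Y)\ge0\ \forall h\in\mathcal F\big)=\chi_n^D(z)\,\frac{\mathbf P(h(Z_\nu)\ge0\ \forall h\in\mathcal F\mid DZ_\nu=0)}{\prod_k\sqrt{4\pi n\,\nu(L_k)}}+O(n^{-(b+1)/2}).$$

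*Proof.* Since $D'\nu=0$, the restriction of $D'$ to $\mathsf H$ has rank $r$. The integer solutions of $\sum_i y_i=n$ and $D'y=z$, if there are any, form a coset of a fixed lattice of rank $q-1-r$. Summing (10) over this coset proves item 1.

In item 2, integer solutions exist exactly when $\chi_n^D(z)\ne0$. The corresponding points $\zeta$ form a grid of mesh $O(n^{-1/2})$ in a translate of $\mathsf H\cap\ker D$ by a vector of length $O(n^{-1/2})$. No $h\in\mathcal F$ vanishes on this subspace, because the subspace and $\nu$ together span $\ker D$. Summing (10) therefore gives a Riemann sum for a Gaussian integral over a polyhedral cone. Its value is
$$n^{-b/2}\Big(C\,\mathbf P\big(h(Z_\nu)\ge0\ \forall h\in\mathcal F\mid DZ_\nu=0\big)+O(n^{-1/2})\Big),$$
where $C$ depends only on $\nu$ and $D$.

To identify $C$, take $\mathcal F=\emptyset$. The vector $DY$ is a random walk that moves by $+1$ or $-1$ in coordinate $k$ with probability $\nu(L_k)$ each, and otherwise stays put. The classical local limit theorem gives the stated constant. ∎

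### 2.2 On the exponential rates for arbitrary graphons

We first treat graphons with no oversized barrier. The tiling step below is in the spirit of the duality between tilings and covers of Hladký, Hu and Piguet [12].

**Lemma 7.** *If every barrier has $|L|\le|R|$, then $P_n=e^{-o(n)}$ along even $n$, and along all $n$ if A holds.*

*Proof.* Fix a small $\epsilon>0$ and divide $[0,1]$ into equal intervals $J_1,\dots,J_k$. Call $(i,j)$ *good* if $W>0$ on more than a fraction $1-\epsilon^2/2$ of $J_i\times J_j$. The grid averages of $\mathbf 1_{\{W>0\}}$ converge to it in $L^1$. Hence the part of $\{W>0\}$ outside good rectangles has measure tending to zero as $k\to\infty$.

We claim that, for some $k$, the bipartite graph of good pairs has a matching of size at least $(1-\epsilon)k$. Otherwise König's theorem gives sets $U_k,U_k'\subseteq[0,1]$ with $|U_k|+|U'_k|\ge1+\epsilon$ and $\int_{U_k\times U_k'}W\to0$. Apply Lemma 3 to weak subsequential limits of their indicators. We obtain $U,U'$ with $|U|+|U'|>1$ and $W=0$ a.e. on $U\times U'$. Then $(U\cap U',(U\cup U')^c)$ is a barrier with $|L|>|R|$, a contradiction.

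Fix such a $k$ and such a matching. Choose $\eta>0$ so that $W\ge\eta$ on more than a fraction $1-\epsilon^2/2$ of each good rectangle. Sample $G_M$, where $M=\lceil n/(1-4\epsilon)\rceil$.

For each matched pair $(i,j)$, take the odd-indexed nodes with coordinates in $J_i$ and the even-indexed nodes with coordinates in $J_j$. All these sets are disjoint. By the law of large numbers, with high probability each has $(1+o(1))M/2k$ nodes, and fewer than $\frac{\epsilon^2}2(M/2k)^2$ pairs between two matched sets have $W<\eta$. By Lemma 2, any two subsets of matched sets, each of size at least $\epsilon M/2k$, then span $\Omega(M^2)$ edges. They contain a $K_{3,3}$ by the Kővári–Sós–Turán theorem. Choosing copies greedily, we cover at least $(1-3\epsilon)M$ nodes by disjoint copies of $K_{3,3}$.

Under A, the graph $G_M$ also contains, with high probability, an odd cycle of some fixed length. If $n$ is odd, use this cycle and discard the boundedly many copies that meet it. Each remaining copy can supply a $4$-cycle, a $6$-cycle, or nothing. So, with high probability, some set of exactly $n$ nodes induces a graph with a cycle cover. A union bound gives $\binom MnP_n\ge1/2$ for large $n$. Now let $\epsilon\to0$. ∎

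*Proof of Theorem 1, item 1.* Let $w$ be feasible in (1). Almost surely $w(r_u)w(r_v)\ge1$ for every edge $uv$ of $G_n$. Multiplying over a cycle cover gives $\prod_vw(r_v)\ge1$. Markov's inequality yields $P_n\le(\int w)^n$, and hence $P_n\le\rho^n$.

If some barrier has $|L|>|R|$, then $w=t^{\mathbf 1_R-\mathbf 1_L}$, with $t$ slightly larger than $1$, shows that $\rho<1$. If there is no such barrier, Lemma 7 forces $\rho=1$.

For the lower bound we may assume that $\rho>0$. Komlós's theorem [13] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable function. Apply it to a minimizing sequence in (1). The limit $w$ is feasible because $\{(a,a')\in\mathbb R_+^2:aa'\ge1\}$ is closed and convex, and it is a minimizer by Fatou's lemma. Let $\nu$ have density $w/\rho$, and let $\mathbf P_\nu$ denote sampling with coordinates drawn from $\nu$. We perturb $w$ in two ways.

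First, for a barrier $(L,R)$ and $t\ge1$, the function $w\,t^{\mathbf 1_R-\mathbf 1_L}$ is feasible. Differentiating its integral at $t=1$ gives $\nu(L)\le\nu(R)$. Since $w(s)w(s')>0$ a.e. on $\{W>0\}$, passing from Lebesgue measure to $\nu$ creates no new barriers and preserves A. Lemma 7, applied to $W$ reparametrized by the quantile function of $\nu$, gives
$$\mathbf P_\nu(G_n\text{ has a cycle cover})=e^{-o(n)}\tag{11}$$
along the stated values of $n$.

Second, for $a>0$ and $|t|\le1/a$, the map $u\mapsto u+t\sin(au)$ is odd and nondecreasing. It therefore preserves the relation $u+u'\ge0$. Thus $w\exp(t\sin(a\log w))$, taken to be zero where $w=0$, is feasible. Differentiating at $t=0$ gives $\int\sin(a\log w)\,d\nu=0$ for all $a$, so $\log w$ is symmetrically distributed under $\nu$. As $\int w^{-1}d\nu\le1/\rho$, it has mean zero and $\int e^{|\log w|}d\nu<\infty$.

For each $\xi>0$, Chernoff's inequality now gives $\mathbf P_\nu(\sum_v\log w(r_v)>\xi n)\le e^{-cn}$ with $c>0$. Changing measure,
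$$P_n\ge\rho^ne^{-\xi n}\big(\mathbf P_\nu(G_n\text{ has a cycle cover})-e^{-cn}\big).$$
Use (11) and let $\xi\to0$. ∎

The upper bound in the next proof rests on the fact that, at speed $n$, only the distribution of the coordinates can deviate. Grebík and Pikhurko [14] prove a large deviation principle to this effect. We argue directly.

*Proof of Theorem 1, item 2.* A given node is isolated with probability $\int(1-d)^{n-1}$, whose $n$th root tends to $\alpha$. Given a barrier, there is almost surely no cycle cover when more coordinates fall in $L$ than in $R$. By Sanov's theorem and (9), the $n$th root of the probability of this event tends to $\psi(|L|,|R|)$. This proves the lower bound.

Given $r_v$, the degree of $v$ is binomial with parameters $n-1$ and $d(r_v)$. So the probability that some degree is below $\epsilon n$ is at most
$$n\binom{n-1}{\lfloor\epsilon n\rfloor}\alpha^{n-1-\lfloor\epsilon n\rfloor}.$$
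The $n$th root of this bound tends to $\alpha$ as $n\to\infty$ and then $\epsilon\to0$. It remains to show that, for fixed $\epsilon$, the event $\mathcal T_n$ that $G_n$ has sets $L,R$ as in Lemma 1 satisfies $\limsup\mathbf P(\mathcal T_n)^{1/n}\le\beta$.

Suppose that this limit superior is $e^{-\lambda}>0$, and fix $\xi\in(0,1)$. Let $W_k$ be the average of $W$ over the $k\times k$ grid. Let $\Delta_n$ be the mean of $|W-W_k|(r_u,r_v)$ over pairs of distinct nodes. Following Hoeffding [15], write $\Delta_n$ as an average of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality gives, for $t>0$,
$$\mathbf P(\Delta_n>\xi)\le\big[e^{-t\xi}(1+e^t\|W-W_k\|_1)\big]^{\lfloor n/2\rfloor}.$$
Choose $t$ and then $k$ so that this is $O(e^{-(\lambda+1)n})$.

Let $\phi$ be the histogram of the coordinates on the $k$ intervals, with mass $1/n$ per node. By the types bound, $\int\phi\log\phi>\lambda+\xi$ has probability at most $(n+1)^ke^{-(\lambda+\xi)n}$. Hence, for some large $n$, there is an outcome in $\mathcal T_n$ for which $\Delta_n\le\xi$, $\int\phi\log\phi\le\lambda+\xi$, and the conclusion of Lemma 2 holds.

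For this outcome, let $f$ and $f'$ be the histograms of $L$ and $R^c$, again with mass $1/n$ per node. Then
$$0\le f\le f'\le\phi,\qquad\int f\ge\epsilon/2,\qquad\int f+\int f'\ge1.\tag{12}$$
Since $e(L,R^c)\le2n$, the conditional expectation of $e(L,R^c)$ is less than $\xi n^2$. Therefore
$$\iint fWf'=\iint fW_kf'\le2\xi+1/n\le3\xi.$$

Let $\xi\to0$. The entropy bound gives uniform integrability, so the three functions converge weakly in $L^1$ along a subsequence. Keep the same names for the limits. They satisfy (12), $\int\phi=1$ and, by lower semicontinuity, $\int\phi\log\phi\le\lambda$. By Lemma 3, the sets $L=\{f>0\}$ and $R=\{f'=0\}$ form a barrier. Moreover,
$$\int_L\phi\ge\int f\ge1-\int f'\ge\int_R\phi.$$
Thus (9) gives $e^{-\lambda}\le\beta$, as required.

For the last assertion, necessity is clear. For sufficiency, suppose that $\alpha<1$ and $\beta=1$. Every barrier has $|R|\ge1-\alpha$, and there are barriers with $|L_k|\ge|R_k|-o(1)$. Applying Lemma 3 to weak limits of $\mathbf 1_{L_k}\le\mathbf 1_{R_k^c}$, as above with $\phi=1$, produces a barrier with $|L|\ge|R|$. ∎

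### 2.3 On convergence to one

We prove item 1 of Theorem 2. Under its hypotheses, $h_I(x)>0$ for all $I\in\mathcal I$, and $\theta=\max(\alpha,\beta)$ lies in $(0,1)$. Call a quantity *negligible* if it is $O(\theta_0^n)$ for some $\theta_0<\theta$, and call an event negligible if its probability is. Call a node *acyclic* if it lies on no cycle, and let $\mathcal A$ be the event that such a node exists.

For $I\in\mathcal I$, put
$$t_I=\sqrt{x(I)/x(N(I))}<1,\qquad\nu^I_i=x_i\,t_I^{h_I(e_i)}/\beta_I.$$
By the proof of (9), $\nu^I$ is the unique minimizer of $\operatorname{Ent}$ among probability vectors with $h_I\le0$, and the minimum is $-\log\beta_I$.

**Proposition 1.** *The difference $1-P_n-\mathbf P(Y\notin\mathsf X)-\mathbf P(\mathcal A)$ is negligible.*

*Proof. Step 1: near or outside the boundary of the cone.* The vectors $\nu^I$ have positive entries. By compactness and the types bound, there is $\eta>0$ for which the event
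$$\{\min_Ih_I(Y)\le\eta n\ \text{ and }\ \min_iY_i\le\eta n\}$$
is negligible. Take $c$ from Lemma 5 for this $\eta$. Again by the types bound, we can choose $\eta'\in(0,\eta]$ so that the event
$$\mathcal R=\{h_I(Y)>\eta'n\text{ for all }I\in\mathcal I\}$$
satisfies $\mathbf P(\mathcal R^c)=O(\beta^ne^{cn/2})$. Lemma 5 now shows that on $\mathcal R^c$, outside a negligible event, $\mathcal A$ fails and a cycle cover exists exactly when $Y\in\mathsf X$.

On $\mathcal R$ we have $Y\in\mathsf X$. It remains to find a cycle cover on $\mathcal R\setminus\mathcal A$, outside a negligible event.

*Step 2: nodes of small degree.* Call two types $i,j$, possibly equal, *twins* if $p_{ij}=1$ and $p_{ik}=p_{jk}\in\{0,1\}$ for all $k$. We claim that
$$\sum_kx_k(1-p_{ik})(1-p_{jk})\ge\theta\quad\Longrightarrow\quad i,j\text{ are twins}.\tag{13}$$
The sum is at most each of $1-d_i$ and $1-d_j$, and these are at most $\theta$. So equality holds throughout, and $(1-p_{ik})p_{jk}=(1-p_{jk})p_{ik}=0$ for all $k$. This means that $p_{ik}=p_{jk}\in\{0,1\}$. If $p_{ii}=0$, then $\{i\}\in\mathcal I$ and $\beta_{\{i\}}>1-x(N(\{i\}))=1-d_i=\theta$, which is impossible. Hence $p_{ij}=p_{ii}=1$, proving (13).

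Given two nodes of types $i,j$, each other node is adjacent to neither of them, independently, with probability equal to the sum in (13). Call a node *low* if its degree is less than $3\epsilon n$. For a sufficiently small $\epsilon\le\eta'/4$, the event that two distinct low nodes have types that are not twins is therefore negligible. Let $\mathcal G$ be its complement. On $\mathcal G$, the low nodes form a clique and have the same closed neighborhood.

*Step 3: constructing the cover.* Work on $(\mathcal R\cap\mathcal G)\setminus\mathcal A$. If all degrees are at least $\epsilon n$, put $V_0=\emptyset$. Otherwise there are at most $\epsilon n+1$ low nodes, and we let $V_0$ be the node set of a cycle containing all of them, chosen as follows.

- If there are at least three low nodes, use a spanning cycle of their clique.
- If there are two, they have a common neighbor because neither is acyclic. Use the resulting triangle.
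- If there is one, say $v$, use a shortest cycle through $v$. Its length is $O(1/\epsilon)$, since shortest paths in $G_n-v$, which has minimum degree at least $3\epsilon n-1$, have length $O(1/\epsilon)$.

In all cases $|V_0|\le2\epsilon n$, and $G_n-V_0$ has minimum degree at least $\epsilon n$.

Suppose that $G_n-V_0$ has no cycle cover, and take $L,R$ from Lemma 1. Put $\xi=\epsilon/2q$ and $I=\{i:|L\cap V_i|\ge\xi n\}$, which is nonempty. Outside a negligible event, Lemma 2 shows that for each $j\in N(I)$, fewer than $\xi n$ nodes of $V_j$ lie outside $R\cup V_0$. In particular $j\notin I$, so $I\in\mathcal I$. Moreover,
$$h_I(Y)\le|R|+|V_0|-|L|+2q\xi n\le3\epsilon n<\eta'n,$$
contradicting $\mathcal R$. So $G_n-V_0$ has a cycle cover, and hence so does $G_n$. ∎

*Proof of Theorem 2, item 1.* We evaluate the two probabilities in Proposition 1.

*The event $Y\notin\mathsf X$.* This event is empty if $\mathcal I=\emptyset$. Otherwise it is the union of the events $\{h_I(Y)<0\}$. The vectors $\nu^I$ are distinct, since $I$ is the set on which $\nu^I_i/x_i$ is largest. By the types bound, the intersection of any two of these events has probability exponentially smaller than $\beta^n$. Changing measure, as in the method of Bahadur and Rao [16],
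$$\mathbf P(h_I(Y)<0)=\beta_I^n\sum_{k\ge1}t_I^k\,\mathbf P_{\nu^I}(h_I(Y)=-k).$$
We have $\nu^I(I)=\nu^I(N(I))=\sqrt{x(I)x(N(I))}/\beta_I$. Lemma 6 and dominated convergence show that $\mathbf P(Y\notin\mathsf X)$ is asymptotic to the right side of (4).

*The event $\mathcal A$.* A node $v$ is acyclic exactly when its neighbors lie in distinct components of $G_n-v$. On $\mathcal G$, at most one of these neighbors is then low, and each of the others lies in a component with at least $3\epsilon n$ nodes. So every acyclic node has degree at most $M=q+\lceil1/\epsilon\rceil$. Up to a negligible term, $\mathbf P(\mathcal A)$ is thus $O(n^{M+1}\alpha^n)$. This proves (4) when $\alpha<\beta$.

Now let $\alpha=\theta$. Let $\mathcal N$ count the acyclic nodes of degree at most $M$, with weight $1/2$ for those whose component is a single edge. On $\mathcal G$, two acyclic nodes are both low, so they have the same closed neighborhood and must form such a component. Hence $\mathcal N=\mathbf 1_{\mathcal A}$ on $\mathcal G$. As $\mathcal N\le n$, the difference $\mathbf E\mathcal N-\mathbf P(\mathcal A)$ is negligible.

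Types with $1-d_i<\alpha$ contribute negligibly to $\mathbf E\mathcal N$, so fix $i$ with $1-d_i=\alpha$. If $\Gamma_i(j)=\emptyset$, then the sum in (13) equals $\alpha$, so $i$ and $j$ are twins. This has two consequences.

- Such a $j$ has $p_{ij}=1$. So every node of $S_i$ meets an edge of $S_i$.
- For $k\ge2$, a term of (3) with some $\Gamma_i(j_s)=\emptyset$ vanishes, because $p_{ij_t}(1-p_{j_sj_t})=0$ for $t\ne s$. So $a_k=0$ for $k>q$.

Also $a_1>0$, since $d_i>0$. Thus $1\le m\le q$.

A given node $v$ has type $i$, and has as its neighborhood $k$ given nodes of types $j_1,\dots,j_k$, with probability
$$x_i\,\alpha^{n-1-k}\prod_sx_{j_s}p_{ij_s}.$$
Condition on this event, with $k\le M$. The other nodes have independent types with law $x_j(1-p_{ij})/\alpha$, whose support is the node set of $S_i$. Given the types, the edges not meeting $v$ keep their original law. So, with probability $1-O(e^{-c'n})$ for some $c'>0$, the components of the graph on the non-neighbors of $v$ correspond to those of $S_i$, and the $s$th neighbor is joined to exactly the components in $\Gamma_i(j_s)$.

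On this event, $v$ is acyclic exactly when the sets $\Gamma_i(j_s)$ are pairwise disjoint and its neighbors are pairwise nonadjacent. Its component is a single edge exactly when $k=1$ and $\Gamma_i(j_1)=\emptyset$. Therefore, up to a negligible term,
$$\mathbf P(\mathcal A)=\sum_{k=0}^mn\binom{n-1}k a_k\,\alpha^{n-1-k}.$$
The term $k=m$ dominates both the other terms and $\mathbf P(Y\notin\mathsf X)$. This proves (5). ∎

### 2.4 On convergence to zero

*Proof of Theorem 2, items 2 and 3.* Let $w$ be the minimizer in (2), and put $\nu_i=x_iw_i/\rho$. The Karush–Kuhn–Tucker conditions in the variables $\log w_i$ say that $\nu$ is a nonnegative combination of the vectors $e_i+e_j$ with $ij\in E(T)$. Thus every node meets an edge of $T$, and $D\nu=0$.

On a non-bipartite component of $T$ we have $w=1$. On the $k$th bipartite component, $w$ takes reciprocal constant values on the two sides. The equation $\nu(L_k)=\nu(R_k)$ shows that the value on $R_k$ is $\omega_k$. Writing $\omega^z=\prod_k\omega_k^{z_k}$, we obtain $\prod_iw_i^{y_i}=\omega^{Dy}$.

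By Lemma 4 and Theorem 1, $\rho<1$ exactly when B′ fails. In item 2 we thus have $w\not\equiv1$, and so $b\ge1$. In item 3 we have $w\equiv1$, $\nu=x$, $T=S$ and $b=1$. We prove (6) in both cases.

The cone $D\mathsf X$ is generated by the vectors $D(e_i+e_j)$ for the non-tight edges, and each of these satisfies $\omega^{D(e_i+e_j)}=w_iw_j>1$. Hence, for some $c>0$,
$$\omega^{-z}\le e^{-c|z|}\qquad(z\in D\mathsf X).\tag{14}$$
A change of measure and Lemma 5 give, for some $c'>0$,
$$\rho^{-n}P_n=\sum_{z\in D\mathsf X\cap\mathbb Z^b}\omega^{-z}\,\mathbf P_\nu(DY=z,\ Y\in\mathsf X)+O(e^{-c'n}).\tag{15}$$

Fix $z$ in this sum. The constraints $h_I(Y)\ge0$ of Lemma 4 are of three kinds.

- If $h_I(\nu)>0$, the constraint fails with exponentially small probability.
- If $h_I$ vanishes on $\ker D$, then $h_I(Y)$ is determined by $z$. It is nonnegative because $z\in D\mathsf X$.
- The remaining forms make up a family $\mathcal F$ to which Lemma 6 applies.

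By Lemma 6, (14) and dominated convergence, (15) yields (6), provided that the constant in (6) is positive.

To check this, let $f$ be the average of $(e_i+e_j)/2$ over the tight edges. These vectors span $\ker D$ by Lemma 4, and every $h\in\mathcal F$ is nonnegative on each of them. So $h(f-\nu)=h(f)>0$ for all $h\in\mathcal F$. Since $f-\nu\in\mathsf H\cap\ker D$, we get $g>0$. For even $n$, the term $z=0$ in (6) is positive. Under A, the indicator $y$ of the node set of an odd cycle or loop of $S$ lies in $\mathsf X$, and the term $z=Dy$ is positive for odd $n$.

In item 3 we have $D\mathsf X=\{0\}$, $\nu(L_1)=1/2$, and $\chi^D_n(0)=2$ for even $n$. So (6) becomes $g\sqrt{2/(\pi n)}$. ∎

### 2.5 On the residual case

A correction of order $n^{-1/2}$ to a Gaussian limit has two possible sources: skewness, and lattice points on the boundary. For an edge cone the first vanishes, so the two cannot cancel.

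*Proof of Theorem 2, item 4.* The cone $\mathsf X$ has full dimension, and $x$ is a boundary point with positive entries. By Lemma 4, $\mathcal I^*$ is nonempty and $\mathsf X$ agrees with $\mathsf K$ near $x$. The forms $h_I$, $I\in\mathcal I^*$, are pairwise linearly independent: they are distinct, have coefficients in $\{0,\pm1\}$, and are nonnegative on $\mathsf X$. By Lemma 5 and concentration of $Y$,
$$P_n=\mathbf P(Y\in\mathsf K)+O(e^{-cn}).$$

*Step 1: smoothing.* Let $\Xi$ be independent of $Y$ and uniform on a fundamental parallelepiped of $\mathbb Z^q\cap\mathsf H$ centered at the origin. The density of $(Y+\Xi-nx)/\sqrt n$ is constant on cells of diameter $O(n^{-1/2})$, and its values are determined by (10) with $\nu=x$.

Compare this density with $\varphi\,(1+Q/\sqrt n)$. On each cell contained in $\mathsf K$, the linear Taylor term integrates to zero, so these cells contribute a total error $O(1/n)$. The cells meeting $\partial\mathsf K$ lie in finitely many slabs of width $O(n^{-1/2})$. There the densities differ by $O(n^{-1/2})$ times a function with Gaussian decay, so these cells also contribute $O(1/n)$. Hence
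$$\mathbf P(Y+\Xi\in\mathsf K)=p^*+\frac1{\sqrt n}\int_{\mathsf K\cap\mathsf H}Q\varphi+O(1/n).\tag{16}$$

*Step 2: the integral in (16) is zero.* Direct differentiation on $\mathsf H$ gives
$$Q\varphi=-\frac16\sum_ix_i\,\partial^3_{e_i-x}\varphi.$$
For $a\in\mathbb R^q$, let $\Phi(a)=\mathbf P(Z_x+a\in\mathsf K)$. This is a smooth function that depends only on $(h_I(a))_{I\in\mathcal I^*}$. In particular $\Phi(t(e_i-x))=\Phi(te_i)$. Let $\tau_i$ be the third derivative of this function of $t$ at $t=0$.

Write $x_i=\sum_j\mu_{ij}$, with $\mu$ symmetric, nonnegative and supported on $E(S)$. Then
$$\int_{\mathsf K\cap\mathsf H}Q\varphi=\frac16\sum_ix_i\tau_i=\frac1{12}\sum_{i,j}\mu_{ij}(\tau_i+\tau_j).$$
For $I\in\mathcal I^*$, the sum $\sum_{i,j}\mu_{ij}h_I(e_i+e_j)=2h_I(x)=0$ has nonnegative terms. Thus $\mu_{ij}>0$ implies $h_I(e_j)=-h_I(e_i)$ for every $I\in\mathcal I^*$. It follows that $\Phi(te_j)=\Phi(-te_i)$ and $\tau_j=-\tau_i$. The integral therefore vanishes.

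*Step 3: removing the smoothing.* Choose an integer $M$ bounding all $|h_I(\Xi)|$. By item 1 of Lemma 6, outside an event of probability $O(1/n)$, at most one $I\in\mathcal I^*$ has $|h_I(Y)|\le M$. Consequently, up to $O(1/n)$, the difference $\mathbf P(Y\in\mathsf K)-\mathbf P(Y+\Xi\in\mathsf K)$ equals
$$\sum_{I\in\mathcal I^*}\sum_{|k|\le M}\Big(\mathbf 1_{\{k\ge0\}}-\mathbf P(k+h_I(\Xi)\ge0)\Big)\,\mathbf P\big(h_I(Y)=k,\ h_J(Y)\ge0\ \forall J\in\mathcal I^*\setminus\{I\}\big).$$
By item 2 of Lemma 6, the last probability is $\chi_n^I(k)\,g_I/\sqrt{4\pi n\,x(I)}+O(1/n)$. The variable $h_I(\Xi)$ is symmetric and has no atoms. So the leading terms for $k$ and $-k$ cancel when $k\ne0$, while $k=0$ has coefficient $1/2$. Together with (16), this proves (7).

Finally, let $f$ be a probability vector in the relative interior of the facet defined by $h_I$. Then $f-x\in\mathsf H\cap\ker h_I$, and $h_J(f-x)>0$ for all other $J\in\mathcal I^*$. Hence $g_I>0$, and the sum in (7) vanishes exactly when every $\chi_n^I(0)$ does. ∎

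## 3 Numerical Validation

We compare Theorem 2 with simulations reported in [1, Section 3], each based on $10^5$ samples. We ran no new simulations. The graphons keep their names from [1] and equal $1$ on their supports.

- $W_b$ and $W_e$ have as skeleton a triangle with a loop at node $1$. Their concentration vectors are $(2,3,3)/8$ and $(3,10,3)/16$.
- $W_h$ and $W_j$ have a single edge as skeleton. Their concentration vectors are $(3,5)/8$ and $(1,1)/2$.
- $W_k$ has edges $12,13,23,14,25,36$ and $x=(2,2,1,1,1,1)/8$. Here $\mathcal I^*=\{\{1,5,6\},\{2,4,6\}\}$. The two variables $h_I(Z_x)$ have correlation $-1/2$, so $p^*=1/6$ and $g_I=1/2$.

Put $s_n=\sqrt{2/(\pi n)}$. The last two columns give natural logarithms at $n=200$.

| Graphon | Item | Quantity | Leading term | Predicted | Reported in [1] |
|---|---|---|---|---|---|
| $W_b$ | 1 | $1-P_n$ | $3s_n(15/16)^{n/2}$ | $-8.23$ | $-8.11$ |
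| $W_e$ | 2 | $P_n$ | $\frac52s_n(15/16)^{n/2}$ | $-8.41$ | $-8.29$ |
| $W_h$ | 2 | $P_n$ | $s_n(15/16)^{n/2}$ | $-9.33$ | $-9.32$ |
| $W_j$ | 3 | $P_n$ | $s_n$ | $-2.87$ | $-2.87$ |
| $W_k$ | 4 | $P_n-p^*$ | $s_n/2$ | $-3.57$ | $-3.53$ |

The leading terms are those for even $n$ and involve no fitted parameter. The last reported value uses the estimate $p^*\approx0.1669$.

## 4 Conclusions

For every graphon, the exponential rate of $P_n$ is the value $\rho$ of a multiplicative covering problem, with $n$ restricted to even values when there is no odd cycle. The rate of $1-P_n$ is set by the likelier of two obstructions, a node of small degree or an overfull barrier. For step-graphons with connected skeleton graph, we have also found the polynomial factors and constants in the exponential regimes, and shown that the root-$n$ bounds of [1] are attained along even $n$. Polynomial factors for general graphons are not determined here.
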